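# Nonlinear Opinion Formation at Repeated Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the nonlinear opinion dynamics of Bizyaeva, Franci and Leonard, opinions on $N_o$ options are known to form through a bifurcation when the leading eigenvalue of the network is real and simple. We treat a real eigenvalue of any multiplicity $m$, for identical agents without inputs and for saturating functions that are analytic near zero. On every undirected signed graph with unequal same-option and inter-option gains between agents, equilibria bifurcate for each division of the options into two groups. No genericity is needed. If the gains are also proportional, as when the inter-option gains vanish, and $N_o$ is a prime power, there are at least $m(N_o-1)$ branches up to relabeling of the options. This number is optimal, and a smaller explicit bound holds for all other $N_o$. If the effective saturation has positive slope, the bounds extend to equilibria at every noncritical attention level above the threshold. For directed networks and $N_o\ge3$, a nondegeneracy condition gives a bifurcation with at most $2^m$ clusters of options. We also construct a directed network with a double leading eigenvalue at which no equilibria bifurcate.

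## I. Introduction

A group with no evidence in favor of any option can still reach a decision if its members pay enough attention to one another. The opinion dynamics of Bizyaeva, Franci and Leonard [1] explain this as a bifurcation. Their main theorem [1, Theorem IV.1] computes the attention threshold from the leading eigenvalue $\lambda$ of the network. When $\lambda$ is real and simple, it shows that opinionated equilibria branch from the neutral state. Generically, each branch divides the options into a favored and a disfavored group. Repeated eigenvalues are left there to future work.

Yet repeated eigenvalues arise on basic networks. For $N_a$ competing agents, the multiplicity is $N_a-1$ on the complete graph and two on an odd cycle. This raises three questions. Must opinions still form at the threshold? How many different opinion patterns are guaranteed? Do they exist far from the threshold as well?

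The later steady-state results in [2]–[4] also rest on a simple eigenvalue. For that case, generic branching with permutation symmetry was classified by Field and Richardson [5]; see also [6]. Three works on larger kernels are closest to ours. Franci et al. [7] obtain generic branches on all-to-all networks by restricting to subspaces in which the kernel is one-dimensional. For two options and undirected graphs, [8, Theorem 1] asserts a bifurcation without assuming simplicity, but argues from the eigenvalue crossing alone. Soares [9] proves generic branching in regular networks at semisimple eigenvalues of odd multiplicity and, under further conditions, of multiplicity two. He also explains, without an explicit network, how a double eigenvalue could produce no branch.

Our topological tools are classical. Bifurcation of potential operators at any multiplicity goes back to Krasnosel'skii [10] and Böhme [11]. Counting critical points by symmetry is due, among others, to Clark [12], Fadell and Rabinowitz [13], and Bartsch [14]. The opinion dynamics are not given in gradient form, so suitable potentials have to be found first. One of the two that we use adapts Hopfield's energy [15].

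The paper makes four contributions, under the assumptions of Section III.

1) On undirected networks we remove both simplicity and genericity from the existence of opinion-forming branches.

2) For proportional gains we bound the number of inequivalent branches from below. When $N_o$ is a prime power, we show that the minimum over undirected networks is exactly $m(N_o-1)$.

3) For proportional gains and a saturation with positive slope, we extend the lower bound to all but finitely many attention levels above the threshold.

4) On directed networks with at least three options, we prove bifurcation for any Jordan structure under an explicit nondegeneracy condition. An example shows that some such condition is necessary.

Section II fixes notation and Section III recalls the model. Sections IV and V treat undirected and directed networks. Section VI lists open cases, and the Appendix contains the proofs.

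## II. Notation

Let $\mathbf 1$ be the vector of ones, $I$ the identity, and $P_0=I-\mathbf 1\mathbf 1^T/N_o$. Matrices carry the Frobenius inner product. Scalar functions act entrywise, and $\odot$ is the entrywise product. An eigenvalue is *semisimple* if its algebraic and geometric multiplicities agree. *Degree* and *index* refer to the Brouwer degree.

Let $\mathcal Q$ be the set of prime powers in the prime factorization of $N_o$. For example, $\mathcal Q=\{4,3\}$ when $N_o=12$. Define

$$\nu(m,N_o)=N_o-1+(m-1)\sum_{q\in\mathcal Q}(q-1).$$

If $N_o$ is a prime power, then $\nu(m,N_o)=m(N_o-1)$.

## III. Multi-option opinion dynamics

### A. The Model and Its Threshold

Entry $z_{ij}$ of $Z\in\mathbb R^{N_a\times N_o}$ is the opinion of agent $i$ on option $j$, with $N_o\ge2$. The state space is $V=\{Z:Z\mathbf 1=0\}$. In the setting of [1, Theorem IV.1], with identical agents and no inputs, the dynamics are

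$$\dot Z=-dZ+u\,[S_1(M_1Z)-S_2(M_2Z)]P_0,\qquad M_1=\alpha I+\Gamma,\quad M_2=\beta I+\Delta. \tag{1}$$

Here $d>0$ is the resistance and $u>0$ the attention. The matrices $\Gamma$ and $\Delta$ have zero diagonal and hold the same-option and inter-option weights between agents. In [1], $S_2$ is summed over the options $l\ne j$. This gives (1) because $P_0$ annihilates the sum over all options. We write $M=M_1-M_2$.

**Assumption 1.** The functions $S_1,S_2$ are smooth, bounded, and analytic near zero, with $S_l(0)=0$ and $S_l'(0)=1$. The number $\lambda$ is a real eigenvalue of $\Gamma-\Delta$, with eigenspace $E$ of dimension $m$, and $\Lambda:=\alpha-\beta+\lambda>0$.

Assumption 1 is in force throughout. Set

$$u^*=d/\Lambda,\qquad \mu=\Lambda-d/u .$$

The Jacobian $J$ at $(Z,u)=(0,u^*)$ has kernel $E\otimes\mathbf 1^\perp$, which consists of the states whose columns lie in $E$. If $\lambda$ has the largest real part among the eigenvalues, the neutral state loses stability at $u^*$ [1]. Our local results do not require this.

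### B. Undirected Networks and Proportional Gains

We call the network *undirected* if

$$\Gamma=\gamma A,\qquad \Delta=\delta A,\qquad A=A^T,\qquad \gamma\ne\delta. \tag{U}$$

This is the homogeneous regime of [1] on an undirected graph, except that $A$ may have arbitrary real weights. The gains are *proportional* if, in addition,

$$\alpha\delta=\beta\gamma. \tag{P}$$

Condition (P) covers options without interdependence ($\beta=\delta=0$) and agents without self-coupling ($\alpha=\beta=0$). Under (U) and (P) we have $M_l=\kappa_lM$, where $\kappa_1=\gamma/(\gamma-\delta)$ and $\kappa_2=\delta/(\gamma-\delta)$. Then (1) becomes

$$\dot Z=-dZ+uS(MZ)P_0,\qquad S(y)=S_1(\kappa_1y)-S_2(\kappa_2y). \tag{2}$$

The *effective saturation* $S$ satisfies $S(0)=0$ and $S'(0)=1$.

### C. Option Clusters and Branches

Two options belong to the same *cluster* of $Z$ if their columns are equal. For a partition $\pi$ of the options, let $V_\pi\subset V$ be the invariant subspace of states whose columns agree within each block. The axial patterns of [1] correspond to two blocks. States are *equivalent* if they differ by a permutation of the options.

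A *branch* is an analytic curve of equilibria $(Z(t),u(t))$, $0\le t<t_0$, that starts at $(0,u^*)$ and has $Z(t)\ne0$ for $t>0$. Its direction $Z(t)/\|Z(t)\|$ tends to a vector of $\ker J$, as one sees from the lowest-order term in $t$. Branches are *distinct* if they share only their initial point. They are *inequivalent* if they remain distinct when the options of one are permuted in any way.

## IV. Opinion formation on undirected networks

This section establishes three properties of undirected networks.

1. Opinions form at $u^*$ whatever the multiplicity of $\lambda$.
2. With proportional gains, the guaranteed number of inequivalent branches grows linearly in the multiplicity, and no faster.
3. If also $S'>0$, the same count applies away from the bifurcation.

### A. Opinions Form at Every Multiplicity

The following theorem is proved in Appendix B.

**Theorem IV.1 (Opinion Formation at a Repeated Eigenvalue).** *Consider (1) under (U).*

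*A.* **Arbitrary gains.** *For every partition $\pi$ of the options into two blocks, $V_\pi$ contains at least two distinct branches. If the blocks have equal size, it contains at least $2m$.*

*B.* **Proportional gains.** *If (P) also holds, there are at least $\nu(m,N_o)$ pairwise inequivalent branches. In particular, there are at least $m(N_o-1)$ when $N_o$ is a prime power.*

No derivative of $S_1$ or $S_2$ beyond the first is restricted, and the graph needs no symmetry. Part A rests on the following observation. In a two-cluster state, each agent's equilibrium equation can be solved for the weighted sum of its neighbors' opinions. The solved equations have a potential, even with two different saturations.

The theorem also removes simplicity from the disagreement result of [1] on undirected graphs.

**Corollary IV.1.1 (Disagreement from Competition).** *Assume (U) with $\gamma<\delta$, where $A$ is the nonnegative adjacency matrix of a connected graph and $N_a\ge2$. Let $\lambda_{\min}$ be the smallest eigenvalue of $A$, and let Assumption 1 hold with $\lambda=(\gamma-\delta)\lambda_{\min}$. Then at least $2^{N_o}-2$ distinct branches emerge at $u^*$. Near its initial point, every branch has two agents with opinions of opposite sign on some option.*

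*Proof.* There are $2^{N_o-1}-1$ two-block partitions, and their subspaces meet only at zero. The limiting direction of a branch has a nonzero column in $E$. This column is orthogonal to the positive Perron vector of $A$, so it has entries of both signs. ∎

**Remark IV.1.** In Theorem IV.1, analyticity serves only to join equilibria into curves. For smooth saturations, the proof gives the same counts at each small value of the amplitude $\varepsilon$ of Lemma A.1.

### B. The Count Is Optimal for Prime Powers

The next theorem, proved in Appendix C, provides networks with few branches.

**Theorem IV.2 (Networks with Few Branches).** *Let $m\ge1$ and $N_o\ge2$. Suppose that $S_1''(0)\ne0$, $S_1'''(0)<0$ and $S_1^{(4)}(0)\ne0$, and take $\alpha=\beta=\delta=0$, $\gamma=1$. There is a connected undirected graph with signed weights such that:*

1. *its largest eigenvalue is $\lambda=1$, with multiplicity $m$;*
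2. *the nonzero equilibria near $(0,u^*)$ form exactly $m(2^{N_o}-2)$ branches, in $m(N_o-1)$ equivalence classes.*

An admissible saturation is $S_1(y)=(\tanh(y-c)+\tanh c)/(1-\tanh^2c)$ with small $c\ne0$. Thus Theorem IV.1.B cannot be improved for any $m$ when $N_o$ is a prime power.

### C. Equilibria Far from the Threshold

Let $m(u)$ be the number of eigenvalues of $M$ that exceed $d/u$, counted with multiplicity. Note that $m(u)\ge m$ for $u>u^*$. The following theorem is proved in Appendix D.

**Theorem IV.3 (Global Count).** *Assume (U), (P), and $S'>0$ on $\mathbb R$. Let $u>u^*$ be such that $d/u$ is not an eigenvalue of $M$. Then (1) has at least $\nu(m(u),N_o)$ pairwise inequivalent nonzero equilibria. Every trajectory approaches the set of equilibria. If that set is finite, at least $N_o$ nonzero equilibria are asymptotically stable.*

The condition $S'>0$ holds, for instance, if $S_1',S_2'>0$ and $\gamma\delta\le0$.

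## V. Opinion formation on directed networks

### A. Bifurcation under a Nondegeneracy Condition

Now let $\Gamma$ and $\Delta$ be arbitrary. Let the columns of $R,W\in\mathbb R^{N_a\times m}$ be bases of the right and left eigenspaces of $\lambda$. Define the quadratic map

$$Q(\xi)=\tfrac12W^T\big[S_1''(0)(M_1R\xi)^2-S_2''(0)(M_2R\xi)^2\big].$$

The following theorem, proved in Appendix E, allows Jordan blocks.

**Theorem V.1 (Directed Networks).** *Let $N_o\ge3$, and suppose that $Q$ has no zero in $\mathbb C^m\setminus\{0\}$.*

*A.* **Existence.** *For every partition $\pi$ into two blocks of unequal size, $V_\pi$ contains a branch with $u<u^*$ and a branch with $u>u^*$.*

*B.* **Clusters.** *Every equilibrium near $(0,u^*)$ has at most $2^m$ option clusters.*

*Moreover, let $\lambda\ne0$ and hold $\Gamma-\Delta$ fixed. The hypothesis on $Q$ holds for almost every $\Gamma$ if $S_1''(0)\ne S_2''(0)$. The same is true if $S_1''(0)=S_2''(0)\ne0$ and $\lambda$ is semisimple.*

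For $m=1$, part B says that all nearby nonzero equilibria are axial. This recovers the generic conclusion of [1, Theorem IV.1] under an explicit condition.

### B. Loss of Stability without New Equilibria

It is classical that an eigenvalue of even multiplicity need not be a bifurcation point of a general equation [10]. Appendix F shows that this happens within (1), for all numbers of options at once.

**Proposition V.2.** *There is a strongly connected signed directed network of twelve agents, with $\alpha=1/6$, $\beta=0$ and $\Delta=0$, that has the following properties.*

1. *The eigenvalues of $\Gamma$ are $\lambda=5/6$, which is double and semisimple, and $-1/6$.*
2. *If $S_1'''(0)\ne0$, then for every $N_o$ there is a neighborhood of $Z=0$ that contains no other equilibrium for any $u>0$.*

Hence simplicity cannot just be deleted from the theorem of [1].

## VI. Final Remarks

On networks satisfying (U), opinions form at a repeated eigenvalue with no further condition. On directed networks, the outcome depends on the nonlinear terms.

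Three questions remain open. First, we have not found the minimum number of inequivalent branches when $N_o$ is not a prime power. For $N_o=6$ and proportional gains it lies between $3m+2$ and $5m$. Second, we do not know whether Theorem IV.1.B needs (P) when $N_o\ge3$. Third, we have not determined the stability of the individual branches.

## Appendix

### A. Three Lemmas

The first lemma is a variational Lyapunov–Schmidt reduction in the spirit of Böhme [11] and Moser [16]. It uses the curve selection lemma [17]: each point in the closure of a semianalytic set is the initial point of an analytic arc that lies in the set for $t>0$.

**Lemma A.1.** *Let a finite group $H$ act orthogonally on a Euclidean space. Let*

$$\mathcal U(x,\mu)=\tfrac12\langle Lx,x\rangle+\tfrac\mu2\|x\|^2+O(\|x\|^3)$$

*be analytic near $(0,0)$ and $H$-invariant, with $L$ symmetric and singular. Let $\mathbb S$ be the unit sphere of $\ker L$. There are $H$-invariant functions $f_\varepsilon$ on $\mathbb S$, jointly analytic in $\theta\in\mathbb S$ and small $\varepsilon$, with the following properties.*

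1. *An equivariant analytic map $(\theta,\varepsilon)\mapsto(x,\mu)=(\varepsilon\theta+O(\varepsilon^2),O(\varepsilon))$ sends the pairs with small $\varepsilon>0$ and $\theta$ critical for $f_\varepsilon$ bijectively to the small solutions of $\nabla_x\mathcal U=0$ with $x\ne0$.*
2. *If $f_\varepsilon$ has at least $n$ critical $H$-orbits for each small $\varepsilon>0$, then $n$ analytic arcs of such solutions start at $(0,0)$, and their $H$-orbits are disjoint apart from that point.*

*Proof.* Write $x=\xi+y$ with $\xi\in\ker L$ and $y\perp\ker L$. The implicit function theorem solves $\nabla_y\mathcal U=0$ by an equivariant analytic map $y(\xi,\mu)=O(\|\xi\|^2)$. The small critical points of $\mathcal U$ correspond to those of

$$\ell(\xi,\mu)=\mathcal U(\xi+y(\xi,\mu),\mu)=\tfrac\mu2\|\xi\|^2+O(\|\xi\|^3).$$

Write $\ell(r\theta,\mu)=r^2g(r,\theta,\mu)$, where $g$ is analytic and $g(0,\theta,\mu)=\mu/2$. Consider the equations

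$$2g+rg_r=0,\qquad r\sqrt{2g_\mu}=\varepsilon. \tag{3}$$

Their Jacobian in $(r,\mu)$ at $(0,0)$ has rows $(3g_r,1)$ and $(1,0)$, so it is invertible. Since $\mathbb S$ is compact, (3) has a unique small solution $r=\varepsilon+O(\varepsilon^2)$, $\mu=O(\varepsilon)$. It is analytic in $(\theta,\varepsilon)$ and $H$-invariant. With this solution, set

$$f_\varepsilon(\theta)=\ell(r\theta,\mu)-\varepsilon^2\mu/2 .$$

For $\varepsilon>0$, (3) says that the right side is stationary in $r$ and $\mu$. So the radial part of $\nabla_\xi\ell$ vanishes, and $\nabla f_\varepsilon$ is $r$ times its tangential part. Conversely, a small nonzero critical point $r\theta$ of $\ell(\cdot,\mu)$ solves (3) for a unique $\varepsilon>0$. This proves 1.

For 2, consider the tuples $(\varepsilon,\theta_1,\dots,\theta_n)$ in which $\varepsilon>0$ and the $\theta_i$ are critical points of $f_\varepsilon$ in different orbits. They form a semianalytic set. By compactness, its closure meets $\{\varepsilon=0\}$. Curve selection gives an arc starting there, along which $\varepsilon$ is strictly increasing for small $t$. By 1, its $n$ components give the required arcs. ∎

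The second lemma is a form of equivariant Lusternik–Schnirelmann theory [12]–[14]. It uses the following known Borsuk–Ulam theorem; see [14], [18].

(BU) *Let $G=(\mathbb Z/p)^a$ with $p$ prime, and let $n\ge0$. There is no equivariant map from an $n$-connected $G$-complex $X$ to a finite $G$-complex $Y$ of dimension at most $n$ that has no point fixed by all of $G$.*

We recall the reason. One may replace $Y$ by the component containing the image of $X$. By Borel's localization theorem, $H^*(BG;\mathbb F_p)\to H_G^*(Y;\mathbb F_p)$ has a nonzero kernel. So in the Serre spectral sequence of the Borel construction of $Y$, a nonzero class in the bottom row has died by page $n+2$. For $X$, that row is still intact on page $n+2$, which contradicts naturality.

**Lemma A.2.** *Let $G=(\mathbb Z/p)^a$ act orthogonally on a Euclidean space, fixing only $0$. Let $C$ be a compact invariant set that omits $0$ and contains a sphere about $0$ in an invariant subspace of dimension $D\ge1$. Let $\phi_t$ be an equivariant semiflow on $C$. Let $f$ be a continuous invariant function that strictly decreases along nonconstant trajectories. Then either there are infinitely many rest points, or $f$ takes at least $D$ values on them.*

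*Proof.* Suppose there are finitely many rest points, with values $c_1<\dots<c_k$. Let $K_i$ be the set of rest points with value $c_i$. Let $N_i$ be a union of disjoint open balls of equal radius about the points of $K_i$. By LaSalle's principle, $f(\phi_tx)$ decreases to a limit $f_\infty(x)\in\{c_1,\dots,c_k\}$.

Start with $C_k=C$. Suppose that $C_i$ is compact and $f_\infty\le c_i$ on $C_i$. By Dini's theorem, $\max(f\circ\phi_t,c_i)\to c_i$ uniformly on $C_i$.

We claim that for some $t_i$, every $x\in C_i$ satisfies $\phi_{t_i}x\in N_i$ or $f(\phi_{t_i}x)<c_i$. Otherwise there are $\tau_n\to\infty$ and $x_n\in C_i$ with $\phi_{\tau_n}x_n\notin N_i$ and $f(\phi_{\tau_n}x_n)\ge c_i$. A limit point $z$ of $\phi_{\tau_n-1}x_n$ then has $f(z)=f(\phi_1z)=c_i$. Thus $\phi_1z=z\in K_i$, although $\phi_1z\notin N_i$. This proves the claim.

Put $O_i=\phi_{t_i}^{-1}(N_i)$ and $C_{i-1}=C_i\setminus O_i$. Then $f_\infty<c_i$ on $C_{i-1}$, so the construction continues and ends with $C_0=\emptyset$.

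The invariant open sets $O_1,\dots,O_k$ therefore cover $C$, and each $O_i$ maps equivariantly to $K_i$. An invariant partition of unity gives an equivariant map from $C$ to the join $K_1*\dots*K_k$. This join has dimension $k-1$ and no fixed point. For $D\ge2$, the sphere in $C$ is $(D-2)$-connected, so (BU) gives $k\ge D$. For $D=1$ it suffices that a rest point exists. ∎

For $q=p^a\in\mathcal Q$, fix a partition of the options into $q$ equal blocks, and let $V^{(q)}$ be its subspace. Label the blocks by the elements of $G_q=(\mathbb Z/p)^a$, and let $G_q$ permute them by translation. A state in $V^{(q)}$ fixed by $G_q$ has equal columns, so it is zero.

**Lemma A.3.** *Let $\mathcal K\subset V\setminus\{0\}$. Suppose that $\mathcal K$ contains $m(q-1)$ inequivalent states in $V^{(q)}$ for each $q\in\mathcal Q$. Suppose also that it contains two states in $V_\pi$ for each partition $\pi$ into two unequal blocks. Then $\mathcal K$ contains $\nu(m,N_o)$ inequivalent states.*

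*Proof.* Say that a nonzero state has *type $q$* if $N_o/q$ divides all its cluster sizes. Equivalence preserves type, and nonzero states in $V^{(q)}$ have type $q$. For $q\ne q'$, the least common multiple of $N_o/q$ and $N_o/q'$ is $N_o$. Hence no nonzero state has two types. This gives $m\sum(q-1)$ inequivalent states.

For the same reason, exactly $N_o-1-\sum(q-1)$ integers $s\in\{1,\dots,N_o-1\}$ are divisible by none of the numbers $N_o/q$. They come in pairs $\{s,N_o-s\}$, and $N_o/2$ is not among them. For each pair, choose $\pi$ with these block sizes. The two given states in $V_\pi$ have no type. They are inequivalent, since a permutation taking one to the other must preserve both blocks and so acts trivially on $V_\pi$. Different pairs give different cluster sizes. Adding the two counts gives $\nu(m,N_o)$. ∎

### B. Proof of Theorem IV.1

*Part A.* Let the blocks have sizes $n_1,n_2$, and put $a=n_2/N_o$, $b=n_1/N_o$. A state in $V_\pi$ has columns $ax$ on the first block and $-bx$ on the second, for some $x\in\mathbb R^{N_a}$. Subtracting the two column equations of (1) gives

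$$\dot x=-dx+u[\sigma_1(M_1x)-\sigma_2(M_2x)],\qquad \sigma_l(y)=S_l(ay)-S_l(-by). \tag{4}$$

Here $\sigma_l(0)=0$ and $\sigma_l'(0)=1$. Under (U), $x$ is an equilibrium exactly when $\varphi(x_i,(Ax)_i,\mu)=0$ for all $i$, where

$$\varphi(s,y,\mu)=\sigma_1(\alpha s+\gamma y)-\sigma_2(\beta s+\delta y)-(\Lambda-\mu)s .$$

At $s=y=0$ we have $\varphi=0$, $\varphi_s=\mu-\lambda$ and $\varphi_y=\gamma-\delta\ne0$. So near the origin, $\varphi=0$ is equivalent to $y=\psi(s,\mu)$, with $\psi$ analytic and

$$(\gamma-\delta)\psi(s,\mu)=(\lambda-\mu)s+O(s^2).$$

Since $A$ is symmetric, the small equilibria are the critical points of

$$\mathcal U(x,\mu)=(\gamma-\delta)\Big[\tfrac12x^TAx-\sum_i\int_0^{x_i}\psi(s,\mu)\,ds\Big].$$

This function has the form required by Lemma A.1, with $L=\Gamma-\Delta-\lambda I$. Each $f_\varepsilon$ has at least two critical points on the unit sphere of $E$. Lemma A.1 with the trivial group gives two branches.

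If $a=b$, then $\sigma_1$ and $\sigma_2$ are odd. Hence $\psi$ is odd in $s$, and $\mathcal U$ and $f_\varepsilon$ are even. Apply Lemma A.2 to the negative gradient flow of $f_\varepsilon$, with $G=\{\pm1\}$ and $D=m$. It gives at least $2m$ critical points, and therefore $2m$ branches.

*Part B.* On $V$ define $\Psi(Y)=\sum_{i,j}\int_0^{y_{ij}}S(y)\,dy$, so that $\nabla\Psi(Y)=S(Y)P_0$. If $Z$ solves (2), then $Y=MZ$ solves

$$\dot Y=-dY+uM\nabla\Psi(Y). \tag{5}$$

The maps $Z\mapsto MZ$ and $Y\mapsto(u/d)\nabla\Psi(Y)$ are mutually inverse bijections between the equilibria of (2) and those of (5), even if $M$ is singular. They fix zero, are analytic near it, and commute with option permutations. Consider the Hopfield-type energy

$$\mathcal E(Y)=d\big[\langle Y,\nabla\Psi(Y)\rangle-\Psi(Y)\big]-\tfrac u2\langle\nabla\Psi(Y),M\nabla\Psi(Y)\rangle .$$

Because $M$ is symmetric,

$$\nabla\mathcal E(Y)=D^2\Psi(Y)\big[dY-uM\nabla\Psi(Y)\big],\qquad D^2\mathcal E(0)=dI-uM. \tag{6}$$

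As $D^2\Psi(0)$ is the identity, the small equilibria of (5) are the critical points of $\mathcal U=-\mathcal E/u$. Lemma A.1 applies with $L=M-\Lambda I$ and with $H$ the group of option permutations. Its sphere $\mathbb S$ is the unit sphere of $E\otimes\mathbf 1^\perp$.

The gradient flow of $f_\varepsilon$ is equivariant, so it preserves each $\mathbb S\cap V_\pi$. For two blocks, this is a sphere in a space of dimension $m$, and it contains at least two critical points.

The set $\mathbb S\cap V^{(q)}$ is a sphere in a space of dimension $m(q-1)$. By Lemma A.2 for $G_q$, it contains either infinitely many critical points or critical points with $m(q-1)$ different values. Since $H$ is finite and $f_\varepsilon$ is $H$-invariant, both cases give $m(q-1)$ inequivalent critical points.

Lemma A.3 now gives $\nu(m,N_o)$ critical orbits for each small $\varepsilon>0$. Lemma A.1 turns them into inequivalent branches. ∎

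### C. Proof of Theorem IV.2

Here $S=S_1$. Write $s_k=S^{(k)}(0)$, and put $h=-s_2^2/s_3>0$ and $\rho=1/(1+h)\in(0,1)$.

*The network.* Let $\Xi$ be the list of 60 numbers in which $-2,-1,0,1,3$ occur $4,15,20,20,1$ times, respectively. Its first five moments are $0,1,0,3,2$. Choose $\frac12<t_1<\dots<t_m<1$, and set $T_1=\operatorname{diag}(t_l)$ and $T_2=I-T_1$.

Take two groups $a=1,2$ of $n=60^m$ agents, each indexed by $\xi\in\Xi^m$. Let $\mathbf 1_a$ be the indicator vector of group $a$. Let $R$ have the row $\xi^TT_a^{1/2}$ for agent $(a,\xi)$. Then $R^TR=nI$ and $R^T\mathbf 1_a=0$. Define

$$M_0=\frac1n\Big(RR^T+\rho\sum_a\mathbf 1_a\mathbf 1_a^T\Big),\qquad A=\begin{pmatrix}0&M_0\\M_0&0\end{pmatrix}.$$

The eigenvalues of $M_0$ are $1$, $\rho$ and $0$, and the first has multiplicity $m$. So $A$ is symmetric with zero diagonal, and its largest eigenvalue is $1$, with multiplicity $m$.

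In the graph of $M_0$, an agent with $\xi=0$ is adjacent to its whole group, including itself. Agents $(1,\xi)$ and $(2,\xi)$ are adjacent when $\xi\ne0$. Thus this graph is connected and has a loop, and so its bipartite double, the graph of $A$, is connected.

The two halves $Z',Z''$ of an equilibrium satisfy

$$(dI+uM_0)(Z'-Z'')=O(\|Z\|\,\|Z'-Z''\|).$$

Since $M_0$ is positive semidefinite, $Z'=Z''$ near $(0,u^*)$. It therefore suffices to study the equilibria of (5) with $M=M_0$.

*The reduced potential.* Such an equilibrium has the form $Y=RX+\sum_a\mathbf 1_aw_a$. Here $X\in\mathbb R^{m\times N_o}$ and $w\in\mathbb R^{2\times N_o}$ have zero row sums, and $w_a$ is row $a$ of $w$. The equilibrium equations state that $(X,w)$ is a critical point of

$$\mathcal U=\tfrac1n\Psi(Y)-\tfrac{1-\mu}2\big(\|X\|^2+\|w\|^2/\rho\big).$$

Lemma A.1 applies with squared norm $\|X\|^2+\|w\|^2/\rho$ and kernel $\{w=0\}$.

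Let $x_j$ be column $j$ of $X$, and let $B$ have entries $b_{aj}=x_j^TT_ax_j$. Averaged over $\xi$, the first five powers of $\xi^TT_a^{1/2}x_j$ are

$$0,\qquad b_{aj},\qquad 0,\qquad 3b_{aj}^2,\qquad 2\sum_l(T_a)_{ll}^{5/2}x_{lj}^5 .$$

Give $X$ weight one, and give $w$ and $\mu$ weight two. Up to terms of weight at least six,

$$\mathcal U=\tfrac\mu2\|X\|^2-\tfrac h2\|w\|^2+\tfrac{s_2}2\langle B,w\rangle+\tfrac{s_3}8\|B\|^2+g_5(X),$$

where

$$g_5(X)=\sum_lc_l\sum_jx_{lj}^5,\qquad c_l=\tfrac{s_4}{60}\big(t_l^{5/2}+(1-t_l)^{5/2}\big)\ne0 .$$

Solving for $w$ gives $w=\frac{s_2}{2h}BP_0$, up to terms of weight at least four. The two terms containing $w$ then contribute $\frac{s_2^2}{8h}\|BP_0\|^2=-\frac{s_3}8\|BP_0\|^2$. Hence

$$\ell=\tfrac\mu2\|X\|^2+g_4(X)+g_5(X)+O(\|X\|^6+|\mu|\|X\|^4),\qquad g_4=\frac{s_3}{8N_o}\sum_a\Big(\sum_jb_{aj}\Big)^2 .$$

Equations (3) give $r=\varepsilon+O(\varepsilon^3)$ and $\mu=O(\varepsilon^2)$. Consequently

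$$\varepsilon^{-4}f_\varepsilon=g_4+\varepsilon g_5+O(\varepsilon^2),$$

and this function is analytic in $(\theta,\varepsilon)$.

*The critical points.* On $\|X\|=1$, $g_4$ is a nonzero multiple of $\tau^2+(1-\tau)^2$, where $\tau=\sum_{l,j}t_lx_{lj}^2>\frac12$. So $g_4$ has the same critical set as $\tau$. This set consists of $m$ spheres $\mathbb S_l$, on which only row $l$ of $X$ is nonzero. The Hessian normal to each $\mathbb S_l$ is nonsingular because the $t_l$ are distinct.

For small $\varepsilon$, all critical points of $\varepsilon^{-4}f_\varepsilon$ lie near these spheres. Solving the normal equations by the implicit function theorem leaves on $\mathbb S_l$ the function

$$\text{constant}+\varepsilon c_l\sum_jv_j^5+O(\varepsilon^2),\qquad v\in\mathbf 1^\perp,\ \|v\|=1 .$$

A vector $v$ is critical for $\sum_jv_j^5$ exactly when its entries are roots of $\chi(y)=5y^4-e_1y-e_0$ for some multipliers $e_0,e_1$. As $\chi$ is strictly convex and $v$ is not constant, $v$ takes exactly two values, and both are simple roots. Conversely, every two-valued $v$ is critical.

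The tangent space at such a $v$ consists of the vectors that sum to zero on each of its two clusters. There the Hessian is $\operatorname{diag}(\chi'(v_j))$, which is a nonzero scalar on each cluster. Thus all these critical points are nondegenerate.

There are $2^{N_o}-2$ of them, one for each nonempty proper set of positive entries, and they form $N_o-1$ classes. Each continues uniquely and analytically in $\varepsilon$, and there are no other critical points for small $\varepsilon>0$. Summing over $l$ and applying Lemma A.1 completes the proof. ∎

### D. Proof of Theorem IV.3

Since $S'>0$, the Hessian $D^2\Psi$ is positive definite on $V$. By (6),

$$\dot{\mathcal E}=-\langle\dot Y,D^2\Psi(Y)\dot Y\rangle$$

along (5), so $\mathcal E$ strictly decreases along nonconstant trajectories. Since $S$ is bounded, the vector field points strictly inward on the boundary of every large closed ball $\mathcal B$ about zero.

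Let $E_u$ be the span of the eigenvectors of $M$ with eigenvalues above $d/u$. By (6), for some $\eta>0$ we have $\mathcal E\le-\eta$ on a small sphere in $E_u\otimes\mathbf 1^\perp$. Apply Lemma A.2 to the flow of (5) on

$$C=\{Y\in\mathcal B\cap V^{(q)}:\mathcal E(Y)\le-\eta\}.$$

This gives $m(u)(q-1)$ inequivalent nonzero equilibria in $V^{(q)}$.

Next let $\pi$ have two blocks. A minimizer $Y^*$ of $\mathcal E$ on $\mathcal B\cap V_\pi$ is a nonzero interior equilibrium. On this ball the outward-pointing field $dY-uM\nabla\Psi(Y)$ has degree one. So does $\nabla\mathcal E$, by the straight homotopy from $D^2\Psi$ to the identity.

The origin has index $\pm1$ because $dI-uM$ is invertible. An isolated critical point that is a local minimum has index one [19]. If $0$ and $Y^*$ were the only equilibria in $V_\pi$, we would get $1=1\pm1$. So $V_\pi$ contains two nonzero equilibria, and Lemma A.3 gives the count.

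For any trajectory of (2), LaSalle's principle applied to $Y=MZ$ gives $\dot Y\to0$. From $\ddot Z=-d\dot Z+uD^2\Psi(Y)\dot Y$ we get $\dot Z\to0$. Since $Z$ is bounded, it approaches the set of equilibria.

Suppose finally that there are finitely many equilibria. A minimizer of $\mathcal E$ on $\mathcal B$ is then nonzero, isolated and a strict local minimum, so it is asymptotically stable for (5). The equation $\dot Z=-dZ+u\nabla\Psi(Y)$, with $Y=MZ$, transfers this stability to the corresponding equilibrium of (2). A nonzero state has at least two clusters, and hence at least $N_o$ different images under option permutations. ∎

### E. Proof of Theorem V.1

*Part A.* Equation (4) holds without (U), and $\sigma_l''(0)=(a-b)S_l''(0)$ with $a\ne b$. At $u=u^*$, the Lyapunov–Schmidt reduction of its right side is

$$u^*(a-b)Q(\xi)+O(\|\xi\|^3).$$

So $x=0$ is an isolated zero, and its index is, up to sign, the degree of $Q$ on $\mathbb R^m$. This degree is even, because the preimages of a nonzero regular value come in pairs $\pm\xi$.

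The degree on any fixed small ball therefore stays even for $u$ near $u^*$. For $u\ne u^*$ the origin has index $\pm1$, so the ball contains another equilibrium. Nonzero equilibria thus accumulate at $(0,u^*)$ from both sides, and curve selection gives the two branches.

*Part B.* Let $\Phi(z,u)=S_1(M_1z)-S_2(M_2z)-(d/u)z$, extended holomorphically near $0\in\mathbb C^{N_a}$. All columns of a small equilibrium solve $\Phi(z,u)=c$ for the same small vector $c$.

The complex Lyapunov–Schmidt reduction of $\Phi(\cdot,u^*)$ is $Q(\xi)+O(\|\xi\|^3)$. By Bézout's theorem, the origin is an isolated zero of index $2^m$. So $\Phi(\cdot,u)-c$ has degree $2^m$ on a fixed small ball for $(c,u)$ near $(0,u^*)$. Its zeros there form a compact analytic set, which is finite. Each has positive index [20, Appendix B], so there are at most $2^m$.

*Genericity.* The hypothesis on $Q$ says that its resultant is nonzero. With $\Gamma-\Delta$ fixed, the resultant is a polynomial in the entries of $\Gamma$. We show that it does not vanish identically.

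Let $r_i^T$ and $w_i^T$ be the rows of $R$ and $W$. For each $i$, the vectors $r_k$ with $k\ne i$ span $\mathbb R^m$. Otherwise $E$ would contain the $i$th coordinate vector, and the zero diagonal of $\Gamma-\Delta$ would force $\lambda=0$. Hence the rows $v_i^T$ of $\Gamma_0R$ can be prescribed freely by a matrix $\Gamma_0$ with zero diagonal.

Add $t\Gamma_0$ to both $\Gamma$ and $\Delta$, and regard $Q$ as a polynomial in $t$.

- If $S_1''(0)\ne S_2''(0)$, the coefficient of $t^2$ is a nonzero multiple of $W^T(\Gamma_0R\xi)^2$. Choose a set $F$ of $m$ agents with independent $w_i$, and choose independent $v_i$ for $i\in F$.
- If $S_1''(0)=S_2''(0)\ne0$, the polynomial is linear, with leading coefficient $S_1''(0)\Lambda W^T(R\xi\odot\Gamma_0R\xi)$. Semisimplicity makes $W^TR$ invertible. By the Cauchy–Binet formula, some set $F$ of $m$ agents has both the $w_i$ and the $r_i$ independent. Take $v_i=r_i$ for $i\in F$.

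In both cases set $v_i=0$ for $i\notin F$. The leading coefficient is then a nonzero multiple of $\sum_{i\in F}w_i(v_i^T\xi)^2$, which has no zero in $\mathbb C^m\setminus\{0\}$. So the resultant is nonzero for large $t$. ∎

### F. Proof of Proposition V.2

Identify $\mathbb R^2$ with $\mathbb C$. For each sixth root of unity $\omega$, take two agents, with

$$(r,w)=\big(\omega,\ \tfrac13e^{\mathrm i\pi/3}\omega\big)\qquad\text{and}\qquad(r,w)=\big(2\omega,\ \tfrac16e^{-\mathrm i\pi/3}\omega\big).$$

Let $R,W\in\mathbb R^{12\times2}$ have these rows, and set $M=RW^T$. Its entries $\operatorname{Re}(\bar r_iw_k)$ are all nonzero, and its diagonal entries equal $1/6$. Put $\Gamma=M-I/6$. We use the identities

$$\sum_\omega\omega\operatorname{Re}(\bar\omega x)=3x,\qquad \sum_\omega\omega\,[\operatorname{Re}(\bar\omega x)]^3=\tfrac94|x|^2x .$$

The first gives $W^TR=I$. So $M$ is a projection of rank two, which proves property 1.

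Let $g(x)=W^TS_1(Rx)$. Its even-order terms cancel under $\omega\mapsto-\omega$. The second identity then gives

$$g(x)=x+\kappa|x|^2x+O(|x|^5),\qquad \kappa=\frac{S_1'''(0)}{8}\big(e^{\mathrm i\pi/3}+4e^{-\mathrm i\pi/3}\big)=\frac{S_1'''(0)}{16}\big(5-3\sqrt3\,\mathrm i\big).$$

For every $\zeta\in\mathbb C$,

$$\operatorname{Im}\big[\bar\zeta\,Dg(x)\zeta\big]=2(\operatorname{Im}\kappa)|x|^2|\zeta|^2+\operatorname{Im}(\kappa x^2\bar\zeta^2)+O(|x|^4|\zeta|^2).$$

Since $2|\operatorname{Im}\kappa|>|\kappa|$, this expression has the strict sign of $\operatorname{Im}\kappa$ for small $x\ne0$ and all $\zeta\ne0$. Integrating along a segment shows that

$$\operatorname{Im}\big[\,\overline{(x-x')}\,(g(x)-g(x'))\big]\ne0 \tag{7}$$

for all distinct $x,x'$ in a small disc about zero. The disc does not depend on $u$.

Let $Z$ be an equilibrium for which the columns $x_j$ of $X=W^TZ$ lie in this disc. Multiplying (1) by $W^T$ and subtracting columns gives

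$$g(x_j)-g(x_l)=(d/u)(x_j-x_l).$$

By (7), all the $x_j$ are equal. They sum to zero, so $X=0$ and $MZ=RX=0$. Equation (1) then gives $Z=0$. ∎
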